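\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tb}{\bar{\theta}}

\begin{document}

\title{\textbf{A Robust Rao Test with Many Restrictions\\ and Many Nuisance Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rao-type test statistics of Basu, Ghosh, Mart\'{\i}n and Pardo have a chi-square limit when the dimension is fixed. We construct a corrected statistic, asymptotically equivalent to theirs in that case, for general parametric models of growing dimension. In analytic models its central and non-central chi-square approximations hold for any number $r$ of nonlinear restrictions and for $q=o(n)$ nuisance parameters. With only $s$ bounded derivatives one needs in addition $q=o(n^{1-1/s}r^{1/(2s)})$, and no test can keep the same level and power without this condition. A screened version keeps its level and local power when a proportion $n^{-1/2}/\log^{3}n$ of the data comes from an arbitrary distribution, in every dimension up to $n/\log^{10}n$.
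\end{abstract}

\section{Introduction}

The score test of Rao (1948) requires a model to be fitted only under the null hypothesis. Neyman (1959) showed that a rough fit is enough, provided the score is first made orthogonal to the nuisance directions. Both tests inherit the sensitivity of the likelihood score to outliers, and Heritier and Ronchetti (1994) developed versions with bounded influence. Basu et al.~(2022) obtained a family of Rao-type tests from the density power divergence of Basu et al.~(1998). Their main result, Theorem 8, gives a $\chi_r^2$ limit under a composite null hypothesis with $r$ restrictions. Their Theorem 15 gives a non-central limit under contiguous alternatives and contamination. These tests have since been adapted to particular models; see, for instance, Jaenada et al.~(2026).

In those theorems both $r$ and the number $q$ of nuisance parameters are fixed. General results on likelihood tests with growing $p=q+r$ need $p$ to be much smaller than the sample size $n$. Portnoy (1988) treated simple hypotheses in exponential families with $p=o(n^{2/3})$, and Zhilova (2022) gave finite-sample bounds for the Rao test of a simple hypothesis. For composite hypotheses in general models, the bounds of Andresen and Spokoiny (2014) require $p=o(n^{1/2})$ or $p=o(n^{1/3})$, according to the size of $r$.

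Larger dimensions have been reached in the estimation of one smooth functional, by estimating its Taylor polynomial without bias. For this idea see Nemirovski (2000), Robins et al.~(2008), Zhou et al.~(2021) and Koltchinskii and Li (2023). The higher-order orthogonal scores of Mackey et al.~(2018) and Bonhomme et al.~(2024, 2026) are closely related. A functional of smoothness $s$ can be estimated efficiently when $p=o(n^{1-1/s})$. For analytic functionals of a mean, Chang and Kuchibhotla (2026) reach $p=o(n/\log^2n)$. These are the results closest to ours. In the language of testing they concern a fixed number of restrictions and uncontaminated data.

Our aim is to extend the chi-square theory of the Rao-type tests, together with their robustness, to large $q$ and large $r$ at the same time. The statistic has to be changed, because the level of the original one can tend to one once $q$ is of larger order than $n^{1/2}r^{1/4}$. We combine the Taylor method with Neyman's construction and with the deletion of diagonal terms used for high-dimensional means by Bai and Saranadasa (1996) and Chen and Qin (2010). All nonlinear corrections act on the $q$ nuisance coordinates only, which is why $r$ may exceed $n$. Under regularity conditions whose constants do not depend on the dimension, we prove the following.
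\begin{itemize}
\item The chi-square approximations hold, with the non-centrality parameter of Basu et al.~(2022), for every $r$ and for
\[
q=o\big(\min\{n,\;n^{1-1/s}r^{1/(2s)}\}\big),
\]
where $s$ is the number of bounded derivatives. In analytic models $q=o(n)$ suffices (Theorem \ref{main}).
\item For finite $s$ and $r=o(n^2)$, no test has these properties in a larger range (Theorem \ref{lower}). In the analytic case $o(n)$ cannot be replaced by $O(n)$ (Section \ref{ex2}).
\item After the scores are screened, the level and local power are unaffected by a proportion $n^{-1/2}/\log^3n$ of observations from an arbitrary distribution, provided also $p\le n/\log^{10}n$ (Theorem \ref{huber}). This proportion does not deteriorate with the dimension.
\end{itemize}

Section 2 sets out the notation and the conditions, and gives the rate of the restricted estimator. The statistic and its distribution are the subject of Section 3, and the lower bound that of Section 4. Contamination is studied in Section 5. Section 6 contains two examples and Section 7 some closing comments.

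\section{The density power divergence in growing dimension}

Let $\{f_\theta:\theta\in\Theta\}$ be densities with respect to a common measure, where $\Theta\subset\R^p$ is open and convex. Write $F_\theta$ for the corresponding distributions and $s_\theta=\nabla_\theta\log f_\theta$. For $\beta>0$ the density power divergence and its loss function are
\[
d_\beta(g,f)=\int\Big\{f^{1+\beta}-\tfrac{1+\beta}{\beta}f^\beta g+\tfrac1\beta g^{1+\beta}\Big\},\qquad
V(x,\theta)=\frac{1}{1+\beta}\int f_\theta^{1+\beta}-\frac1\beta f^\beta_\theta(x).
\]
For $\beta=0$ they are the Kullback--Leibler divergence and $-\log f_\theta(x)$. We fix $\beta\ge0$ and drop it from most of the notation. The $\beta$-score and its two matrices are
\[
u(x,\theta)=-\nabla_\theta V(x,\theta)=s_\theta(x)f^\beta_\theta(x)-\int s_\theta f_\theta^{1+\beta},
\]
\[
J(\theta)=\int s_\theta s_\theta^Tf_\theta^{1+\beta},\qquad K(\theta)=\Cov_\theta u(X,\theta).
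\]
We test
\begin{equation}\label{H0}
H_0:\theta\in\Theta_0=\{\theta\in\Theta:m(\theta)=0\}\quad\text{against}\quad H_1:\theta\notin\Theta_0,
\end{equation}
where $m$ takes values in $\R^r$ and $M=\partial m^T/\partial\theta$ has rank $r\geq1$. Put $q=p-r$ and
\[
Q=J^{-1}M(M^TJ^{-1}M)^{-1},\qquad P=J^{-1}-QM^TJ^{-1},\qquad B=(Q^TKQ)^{-1/2}Q^T.
\]
The range of $P$ is the $q$-dimensional space $\ker M^T$, and
\begin{equation}\label{id}
M^TQ=I_r,\qquad PJ+QM^T=I_p,\qquad BKB^T=I_r,\qquad BJ=0\ \text{on}\ \ker M^T.
\end{equation}
The restricted minimum density power divergence estimator (RMDPDE) $\tilde\theta$ minimizes $n^{-1}\sum_iV(X_i,\theta)$ over $\Theta_0$. The result to be improved is the following.

\begin{theorem}[Basu et al., 2022, Theorem 8]\label{old}
In a fixed regular model, under $H_0$,
\[
\widetilde R_n=n\Big\|B(\tilde\theta)\,\frac1n\sum_{i=1}^nu(X_i,\tilde\theta)\Big\|^2
\]
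converges in distribution to $\chi^2_r$.
\end{theorem}

From now on the model, the function $m$, the dimensions and a reference point $\theta_0\in\Theta_0$ may all depend on $n$. Vectors carry the Euclidean norm, and matrices and multilinear maps carry the operator norm. We fix $L\ge2$ and $s\in\{2,3,\ldots\}\cup\{\infty\}$. Let $\mathcal B\subset\Theta$ be the ball of radius $1/L$ around $\theta_0$. A distribution $H$ is called \emph{admissible} if, for all $\theta,\theta'\in\mathcal B$ and all unit vectors $v$,
\[
E_H\{v^Tu(X,\theta)\}^4\le L,\qquad E_H\{v^T(u(X,\theta)-u(X,\theta'))\}^2\le L\|\theta-\theta'\|^2 .
\]
Write $\mu_{\theta'}(\theta)=E_\theta u(X,\theta')$. The following conditions are required for all $\theta,\theta'\in\mathcal B$.

\begin{itemize}
\item[(C1)] The eigenvalues of $J(\theta)$, $K(\theta)$ and $M^T(\theta)M(\theta)$ lie in $[1/L,L]$.
\item[(C2)] $F_\theta$ is admissible.
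\item[(C3)] $\int|f_\theta-f_{\theta'}|\le L\|\theta-\theta'\|$.
\item[(C4)] The maps $m$ and $\mu_{\theta'}$ are $s$ times continuously differentiable on $\mathcal B$, and their derivatives of each finite order $1\le j\le s$ have norm at most $j!L^j$. The usual identities $\mu_\theta(\theta)=0$ and $D\mu_{\theta'}(\theta')=J(\theta')$ hold.
\end{itemize}
Thus $s=\infty$ is the analytic case. The letters $c,C$ denote positive constants that do not depend on $n$, $q$ or $r$. By (C1), the norms of $P$, $Q$ and $B$ are at most $C$ on $\mathcal B$.

The observations $X_1,\ldots,X_n$ are independent with distribution
\begin{equation}\label{G}
G=(1-\epsilon)F_{\theta_n}+\epsilon H,\qquad\text{where}\quad\Delta:=\|\theta_n-\theta_0\|+\epsilon\to0 .
\end{equation}
The uncontaminated null hypothesis is the case $\Delta=0$. The scale of local alternatives is
\[
\rho=r^{1/4}n^{-1/2}.
\]
Our condition on the dimensions is
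\begin{equation}\label{dim}
\kappa:=\frac qn\max\{1,\rho^{-2/s}\}\to0,
\end{equation}
with $\kappa=q/n$ if $s=\infty$. This is the range announced in the Introduction.

The first $n_0=\lceil n\sqrt\kappa\,\rceil$ observations are used for a preliminary estimator $\tb\in\Theta_0$. Under (\ref{dim}),
\begin{equation}\label{n0}
n_0=o(n),\qquad q/n_0\to0,\qquad (q/n_0)^{s/2}\le\kappa^{s/4}\rho=o(\rho)\quad\text{if }s<\infty .
\end{equation}
For a simple hypothesis we have $q=n_0=0$; we then take $\tb=\theta_0$ and read $q/n_0$ as zero. Any estimator with one of the rates below may be used. The next proposition shows that the RMDPDE qualifies.

\begin{proposition}\label{pilot}
Assume (\ref{G}), (\ref{dim}) and $q\geq1$. Suppose that for all $\theta\in\Theta$ and unit $v$,
\begin{equation}\label{exp}
E_{\theta_n}\exp\{|v^Tu(X,\theta)|/L\}\le2
\end{equation}
and $\|\mu_\theta(\theta_n)-\mu_\theta(\theta_0)\|\le L\|\theta_n-\theta_0\|$. Suppose also that $d_\beta(f_{\theta_0},f_\theta)\ge\|\theta-\theta_0\|^2/L$ on $\Theta_0$, and that for $0<\eta\le t$ the set $\{\theta\in\Theta_0:\|\theta-\theta_0\|\le t\}$ is covered by $(Lt/\eta)^{Lq}$ balls of radius $\eta$. Let $\tb$ minimize $n_0^{-1}\sum_{i\le n_0}V(X_i,\theta)$ over $\Theta_0$ to within $1/n_0$.
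\begin{enumerate}
\item[a)] If (\ref{exp}) also holds under $H$, then
\begin{equation}\label{rate1}
\|\tb-\theta_0\|=O_P\big(\sqrt{q/n_0}+\Delta\big).
\end{equation}
\item[b)] If $\beta>0$ and $f_\theta(x)\le L$ for all $x$ and $\theta$, then for arbitrary $H$,
\begin{equation}\label{rate2}
\|\tb-\theta_0\|=O_P\big(\sqrt{q/n_0}+\Delta+\sqrt\epsilon\,\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
This is the standard chaining argument. In case a), $\|E_Gu(X,\theta)-E_{\theta_0}u(X,\theta)\|\le C\Delta$ on $\Theta$. Put $v_\theta=V(\cdot,\theta)-V(\cdot,\theta_0)$. Since $E_{\theta_0}v_\theta=d_\beta(f_{\theta_0},f_\theta)/(1+\beta)$, integration of $u$ along a segment gives
\[
E_Gv_\theta\ge c\|\theta-\theta_0\|^2-C\Delta\|\theta-\theta_0\|,\qquad\theta\in\Theta_0 .
\]
It also shows that $v_\theta-v_{\theta'}$ has sub-exponential norm at most $L\|\theta-\theta'\|$. On $\{\theta\in\Theta_0:\|\theta-\theta_0\|\le t\}$ use nets of mesh $2^{-j}t$. By Bernstein's inequality, the expected supremum of the absolute centred sample mean of $v_\theta$ is at most
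\[
Ct\sum_{j\ge0}2^{-j}\Big\{\sqrt{q(j+1)/n_0}+q(j+1)/n_0\Big\}\le Ct\sqrt{q/n_0}.
\]
Let $\delta=\sqrt{q/n_0}+\Delta$. For large $A$, Markov's inequality bounds the probability of $2^jA\delta<\|\tb-\theta_0\|\le2^{j+1}A\delta$ by $C/(2^jA)$. Summing over $j\geq0$ proves a).

In case b), replace each observation drawn from $H$ by an independent one from $F_{\theta_n}$. The objective function changes by $O_P(\epsilon)$ uniformly in $\theta$, because $f_\theta^\beta/\beta$ is bounded. So $\tb$ minimizes an uncontaminated objective to within $1/n_0+O_P(\epsilon)$. The preceding argument applies with $\delta+\sqrt\epsilon$ in place of $\delta$.
\end{proof}

\section{Corrected Rao-type statistics for composite null hypotheses}

In this section $J,K,M,P,Q,B$ are evaluated at $\tb$, a subscript $0$ on these matrices denotes evaluation at $\theta_0$, and $\mu=\mu_{\tb}$. Put $N=n-n_0$ and
\[
Y_i=u(X_{n_0+i},\tb),\qquad i=1,\ldots,N .
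\]
Under $H_0$ the conditional mean of $Y_i$ lies on the known surface $\mu(\Theta_0)$. Neyman's construction replaces this surface by its tangent space $\{z:Bz=0\}$. We use a closer approximation.

Define $\Phi(\theta)=P\mu(\theta)+Qm(\theta)$. By (\ref{id}), $\Phi(\tb)=0$, $D\Phi(\tb)=I_p$ and $M^T\Phi=m$. Hence, for small $t\in\ker M^T$, the point $\Phi^{-1}(t)$ is the unique $\theta\in\Theta_0$ near $\tb$ with $P\mu(\theta)=t$. Locally the surface therefore has the equation $Bz=g(Pz)$, where
\[
g(t)=B\mu(\Phi^{-1}(t)),\qquad t\in\ker M^T.
\]
We have $g(0)=0$, and $Dg(0)=0$ by (\ref{id}). Let $g_j=D^jg(0)/j!$. Take $k=s-1$ if $s<\infty$ and $k=\lceil\log n\rceil$ if $s=\infty$, and put
\[
h(z)=Bz-\sum_{j=2}^kg_j(Pz,\ldots,Pz),\qquad z\in\R^p .
\]
For a polynomial $A(z)=\sum_jA_j(z,\ldots,z)$, with $A_j$ symmetric and $j$-linear, define the $U$-statistic
\[
\UU[A]=\sum_j\frac1{(N)_j}\sum_{i_1,\ldots,i_j\ \mathrm{distinct}}A_j(Y_{i_1},\ldots,Y_{i_j}),\qquad (N)_j=\frac{N!}{(N-j)!}.
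\]

\begin{definition}\label{def}
The corrected Rao-type statistic of order $\beta$ for (\ref{H0}) is
\[
R_n^*=r+N\,\UU[h^Th].
\]
The test rejects when $R_n^*$ exceeds the upper $\alpha$-quantile $\chi^2_{r,\alpha}$. We set $R_n^*=0$ if the construction is undefined at $\tb$.
\end{definition}

For $k=1$ the statistic is $r+(N-1)^{-1}\sum_{i\ne j}Y_i^TB^TBY_j$. This is the quadratic form of Theorem \ref{old} with its diagonal replaced by $r$. A different local equation for $\Theta_0$ leaves $P$ and $B^TB$ unchanged and multiplies $h$ by an orthogonal matrix. Thus $R_n^*$ depends on $m$ only through $\Theta_0$.

We need four lemmas. The first controls the bias.

\begin{lemma}\label{bias}
Under (C1) and (C4), if $\|\tb-\theta_0\|\le c$, then $\|g_j\|\le C^j$ for $2\le j\le k$, and
\[
\|h(\mu(\theta_0))\|\le(C\|\tb-\theta_0\|)^{k+1}.
\]
Moreover $\|Dh(z)-B\|\le C\|z\|$ and $\|D^2h(z)\|\le C$ for $\|z\|\le c$.
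\end{lemma}

\begin{proof}
On the ball of radius $1/(2L)$ around $\tb$ we have $\|D^j\Phi\|\le j!C^j$. So $\|D\Phi-I_p\|\le1/2$ on a closed ball of some fixed radius $c_0$. For $\|t\|\le c_0/2$ the map $\theta\mapsto\theta+t-\Phi(\theta)$ is a contraction of that ball, and its fixed point is $\Phi^{-1}(t)$.

Let $s<\infty$. Repeated differentiation of $D\Phi^{-1}=(D\Phi\circ\Phi^{-1})^{-1}$ expresses $D^j\Phi^{-1}$ as a sum of compositions of $(D\Phi)^{-1}$ and derivatives of $\Phi$. The number of terms depends only on $j$. Thus the derivatives of $\Phi^{-1}$ and of $g$ up to order $s$ are bounded by $C$.

Let $s=\infty$. A real $j$-linear map extends to complex arguments with its norm multiplied by at most $2^{j/2}$. The Taylor series therefore extend $\mu$ and $\Phi$ to a complex ball of fixed radius, on which the contraction argument applies after decreasing $c_0$. The inverse is a uniform limit of holomorphic iterates. So $g$ is holomorphic and bounded by $C$ on a complex ball of fixed radius. Cauchy's inequality on complex lines and polarization give $\|g_j\|\le C^j$ for all $j$.

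In both cases $\|g(t)-\sum_{j=2}^kg_j(t,\ldots,t)\|\le(C\|t\|)^{k+1}$ for $\|t\|\le c$. Apply this to $t=P\mu(\theta_0)=\Phi(\theta_0)$, for which $g(t)=B\mu(\theta_0)$ and $\|t\|\le\frac32\|\tb-\theta_0\|$. The last assertion follows by summing geometric series.
\end{proof}

The second lemma bounds the variance of a $U$-statistic by a constant that does not depend on its order. It compares Hoeffding's decomposition with the classical formula for complex Gaussian moments.

\begin{lemma}\label{var}
Let $Y_1,\ldots,Y_N$ be i.i.d.\ with mean $a$ and covariance $\Sigma$. Let $W=W'+\mathrm{i}W''$, where $W'$ and $W''$ are independent $\mathcal N(0,\Sigma/N)$. For every real polynomial $A$ of degree at most $N/2$,
\[
E\,\UU[A]=A(a),\qquad\Var\UU[A]\le\frac{2\|\Sigma\|}{N}\,E\|\nabla A(a+W)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi_i=Y_i-a$ and expand $A(a+z)=\sum_jA'_j(z,\ldots,z)$ with $A'_j$ symmetric. By multilinearity, $\UU[A]$ equals the $U$-statistic of $A(a+\cdot)$ computed from the $\xi_i$. This gives the mean. Let $\alpha_j=EA'_j(\xi_1,\ldots,\xi_j)^2$, which is the sum of the squared coefficients of $A'_j(\Sigma^{1/2}\cdot,\ldots,\Sigma^{1/2}\cdot)$. Terms with different index sets are orthogonal, so
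\[
\Var\UU[A]=\sum_{j\ge1}\frac{j!\,\alpha_j}{(N)_j}\le\sum_{j\ge1}j!\,(2/N)^j\alpha_j .
\]
Now $EWW^T=0$ and $EW\overline W^T=2\Sigma/N$. By Wick's formula, homogeneous polynomials in $W$ of different degrees are orthogonal, and
\[
\frac2NE\|\Sigma^{1/2}\nabla A(a+W)\|^2=\frac2N\sum_{j\ge1}j^2(j-1)!\,(2/N)^{j-1}\alpha_j=\sum_{j\ge1}j\cdot j!\,(2/N)^j\alpha_j .
\]
Comparing the two sums proves the bound.
\end{proof}

For random vectors $\psi_1,\ldots,\psi_N$ in $\R^r$ write
\[
S(\psi)=\frac1{N-1}\sum_{i\ne j}\psi_i^T\psi_j .
\]

\begin{lemma}\label{quad}
Let $N/n\to1$ and let $r\ge1$ be any sequence.
\begin{enumerate}
\item[a)] Let $(\psi_i,\psi'_i)$ be i.i.d.\ pairs with means $\nu,\nu'$ and covariance matrices of norm at most $C$. If $\|\Cov(\psi_1-\psi_1')\|\le\tau^2$, then
\[
\|S(\psi)-S(\psi')\|_{L^2}\le N\big|\|\nu\|^2-\|\nu'\|^2\big|+C\sqrt N\,(\|\nu-\nu'\|+\tau\|\nu'\|)+C\tau\sqrt r .
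\]
\item[b)] Let the $\psi_i$ be i.i.d.\ with mean $\nu$. Suppose that $\|\nu\|=O(\rho)$, that $\|\Cov\psi_1-I_r\|\to0$, and that $E\{v^T(\psi_1-\nu)\}^4\le C$ for unit $v$. If $T=r+S(\psi)+o_P(\sqrt r)$, then
\[
\sup_x\big|\Pr(T\le x)-\Pr(\chi^2_r(n\|\nu\|^2)\le x)\big|\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi_i=\psi_i-\nu$,
\begin{equation}\label{hoef}
S(\psi)=N\|\nu\|^2+2\sum_i\nu^T\xi_i+\frac1{N-1}\sum_{i\ne j}\xi_i^T\xi_j .
\end{equation}
Subtract the same expression for $\psi'$. The constant and linear terms give the first two parts of the bound in a). The quadratic terms differ by $(N-1)^{-1}\sum_{i\ne j}(\xi_i-\xi_i')^T(\xi_j+\xi'_j)$. Its second moment is at most $C\operatorname{tr}\{\Cov(\xi_1-\xi_1')\Cov(\xi_1+\xi_1')\}\le C\tau^2r$. This proves a).

For b) we use Lindeberg's method, replacing the $\psi_i$ one at a time by Gaussian vectors $\zeta_i$ with the same mean and covariance. The function $S/\sqrt r$ is affine in its $i$th argument. Its coefficient is $c_i=2\{(N-1)\sqrt r\}^{-1}\sum_{j\ne i}w_j$, where each $w_j$ is $\psi_j$ or $\zeta_j$. Each coordinate of $\sum_{j\ne i}(w_j-\nu)$ has fourth moment at most $CN^2$. Hence
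\[
E\|c_i\|^4\le Cr^{-2}(\|\nu\|^4+r^2/N^2)\le C/N^2 .
\]
For a function $\varphi$ with three bounded derivatives, one replacement changes $E\varphi(S/\sqrt r)$ by at most $C\|\varphi'''\|_\infty E\|c_i\|^3$. The total change is $O(\|\varphi'''\|_\infty N^{-1/2})$, whatever the value of $r$.

Write $\zeta_i=\nu+(\Cov\psi_1)^{1/2}Z_i$ with $Z_i$ standard normal, and put $\zeta'_i=\sqrt{n/N}\,\nu+Z_i$. By a), $S(\zeta)-S(\zeta')=o_P(\sqrt r)$. Also
\[
r+S(\zeta')=N\|\bar\zeta'\|^2+\Big\{r-\frac1{N-1}\sum_i\|Z_i-\bar Z\|^2\Big\}.
\]
The first term is $\chi^2_r(n\|\nu\|^2)$. The second has mean zero and variance $2r/(N-1)$.

To pass from smooth functions to indicators of half-lines, note that $\chi^2_r(\lambda)/\sqrt r$ gives mass at most $C\sqrt t$ to any interval of length $t\le1$, uniformly in $r$ and $\lambda$. Indeed, it is the sum of independent variables $(Z+\sqrt\lambda)^2/\sqrt r$ and $\chi^2_{r-1}/\sqrt r$. The first has this property for $r\le2$, and the second has a uniformly bounded density for $r\ge3$.
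\end{proof}

The last lemma reduces the statistic to a quadratic form. It is stated for general $Y_i$ because it will be used again in Section 5.

\begin{lemma}\label{core}
Assume (C1), (C4), $q=o(n)$ and $N/n\to1$. Let $\tb\in\Theta_0$ be non-random with $\|\tb-\theta_0\|\to0$. Let $(Y_i,\psi_i)$ be i.i.d.\ pairs in $\R^p\times\R^r$ with means $a$ and $\nu_0$, such that
\[
\|a\|\to0,\qquad\|\Cov Y_1\|\le C,\qquad\|\Cov(BY_1-\psi_1)\|\to0,
\]
\[
\|\nu_0\|\le C\Delta,\qquad\|h(a)-\nu_0\|=o(\rho+\Delta).
\]
Then $N\,\UU[h^Th]=S(\psi)+o_P(\sqrt r+n\Delta^2)$.
\end{lemma}

\begin{proof}
Put $\nu=h(a)$ and write $h(a+z)=\nu+Bz+e(z)$, so that $e(0)=0$. Then
\[
(h^Th)(a+z)=(\nu+Bz)^T(\nu+Bz)+A(z),\qquad A(z)=\{2\nu+2Bz+e(z)\}^Te(z).
\]
Therefore $N\,\UU[h^Th]=S(\psi')+N\,\UU[A(\cdot-a)]$, where $\psi'_i=\nu+B(Y_i-a)$. Since $n\rho^2=\sqrt r\ge1$, Lemma \ref{quad}a) gives $S(\psi')-S(\psi)=o_P(\sqrt r+n\Delta^2)$.

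The other term has mean $NA(0)=0$. Take $W$ as in Lemma \ref{var}. As $P$ has rank $q$, the $L^{4k}$ norm of $\|PW\|$ is at most $C\sqrt{(q+k)/N}$. By Lemma \ref{bias},
\[
\eta:=(E\|De(W)\|^4)^{1/4}\le\sum_{j=2}^k\Big\{C\|a\|+C\sqrt{(q+k)/N}\Big\}^{j-1}\to0 .
\]
Next we use the Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2). For a centred Gaussian vector $W$, an independent copy $\widetilde W$ and a polynomial map $e$, it gives
\[
E\|e(W)-Ee(W)\|^4\le(\pi/2)^4E\|De(W)\widetilde W\|^4 .
\]
Here $Ee(W)=e(0)=0$, by circular symmetry of $W$. Since $De(W)$ has $r$ rows, the right-hand side is at most $C\eta^4(r/N)^2$. Similarly $E\|BW\|^4\le C(r/N)^2$. Now
\[
\nabla A(z)=2B^Te(z)+2De(z)^T\{\nu+Bz+e(z)\},
\]
so $E\|\nabla A(W)\|^2\le C\eta^2(\|\nu\|^2+r/N)$ by the Cauchy--Schwarz inequality. By Lemma \ref{var}, the standard deviation of $N\,\UU[A(\cdot-a)]$ is at most $C\eta(N\|\nu\|^2+r)^{1/2}$. This is $o(\sqrt r+n\Delta^2)$.
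\end{proof}

We can now prove the main result. Define
\begin{equation}\label{lam}
\nu_0=B_0\{J_0(\theta_n-\theta_0)+\epsilon E_Hu(X,\theta_0)\},\qquad\lambda=n\|\nu_0\|^2,
\end{equation}
and let
\begin{equation}\label{psi}
\psi_i=\nu_0+B_0\{u(X_{n_0+i},\theta_0)-E_Gu(X,\theta_0)\}.
\end{equation}
When $\Delta=0$, these are the standardized scores one would use if the nuisance parameters were known.

\begin{theorem}\label{main}
Assume (C1)--(C4) and (\ref{dim}). Let the data follow (\ref{G}) with $H$ admissible, and let $\tb$ satisfy (\ref{rate1}). Then the following hold.
\begin{enumerate}
\item[i)] $R^*_n=r+S(\psi)+o_P(\sqrt r+n\Delta^2)$.
\item[ii)] If $\Delta=O(\rho)$, then
\[
\sup_x\big|\Pr(R_n^*\le x)-\Pr(\chi^2_r(\lambda)\le x)\big|\to0 .
\]
In particular, under $H_0$ the $\chi^2_r$ approximation holds with no upper bound on $r$.
\item[iii)] If $\lambda/\sqrt r\to\infty$ and $n\Delta^2=O(\lambda)$, then $\Pr(R_n^*>\chi^2_{r,\alpha})\to1$.
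\end{enumerate}
\end{theorem}

\begin{proof}
We condition on the first $n_0$ observations. By (\ref{rate1}), it is enough to prove i) for non-random $\tb\in\Theta_0$ with $\delta:=\|\tb-\theta_0\|=O(\sqrt{q/n_0}+\Delta)$.

We first show that $\|B-B_0\|\to0$. By (C2) and (C4), the map $\mu-\mu_{\theta_0}$ is bounded by $C\delta$ on $\mathcal B$ and has a bounded second derivative. A difference quotient with step $\sqrt\delta$ shows that its derivative at $\theta_0$ is $O(\sqrt\delta)$. Consequently
\begin{equation}\label{Jc}
\sup\{\|D\mu(\theta)-J_0\|:\|\theta-\theta_0\|\le\delta+\Delta\}\to0,
\end{equation}
and in particular $\|J-J_0\|\to0$. For two admissible distributions $G'$ and $G''$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tv}
\big|(E_{G'}-E_{G''})\{v^Tu(X,\theta_0)\}^2\big|\le C\|G'-G''\|_{TV}^{1/2}
\end{equation}
for unit $v$. With (C2) and (C3), this yields $\|K-K_0\|\to0$. Also $\|M-M_0\|\le C\delta$. Inversion and the square root are Lipschitz in operator norm on symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$. Hence $\|B-B_0\|\to0$.

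The mixture $G$ is admissible. It follows that $\|\Cov Y_1\|\le C$, that $\|\Cov(BY_1-\psi_1)\|\to0$, and that $\|\nu_0\|\le C\Delta$. Let $a=EY_1$ and $a_0=\mu(\theta_0)$, so that $\|a_0\|\le L\delta$. By (\ref{Jc}) and the admissibility of $H$,
\begin{align*}
a-a_0&=\mu(\theta_n)-\mu(\theta_0)+\epsilon\{E_Hu(X,\tb)-\mu(\theta_n)\}\\
&=J_0(\theta_n-\theta_0)+\epsilon E_Hu(X,\theta_0)+o(\Delta).
\end{align*}
Thus $\|a\|\to0$, and Lemma \ref{bias} gives $h(a)-h(a_0)=B(a-a_0)+o(\Delta)=\nu_0+o(\Delta)$. By the same lemma,
\begin{equation}\label{mean}
\|h(a)-\nu_0\|\le(C\delta)^{k+1}+o(\Delta).
\end{equation}
For finite $s$ the first term is $o(\rho+\Delta)$, by (\ref{n0}). For $s=\infty$ it is eventually smaller than $e^{-k}\le1/n=o(\rho)$. Lemma \ref{core} now proves i).

Since $\|G-F_{\theta_0}\|_{TV}\le C\Delta$ and $\|E_Gu(X,\theta_0)\|\le C\Delta$, (\ref{tv}) and (\ref{id}) give $\|\Cov\psi_1-I_r\|\to0$. So ii) follows from i) and Lemma \ref{quad}b). Finally, (\ref{hoef}) gives $S(\psi)=N\|\nu_0\|^2+O_P(\sqrt{\lambda+r})$. Under the assumptions of iii), $(R_n^*-r)/\lambda\to1$ in probability, whereas $\chi^2_{r,\alpha}-r=O(\sqrt r)$.
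\end{proof}

\begin{remark}
\normalfont Consider a fixed model under $H_0$, and put $U_n=n^{-1}\sum_iu(X_i,\theta_0)$. Part i) and the law of large numbers give $R_n^*=n\|B_0U_n\|^2+o_P(1)$. The proof of Theorem \ref{old} gives the same expansion for $\widetilde R_n$, so the two statistics are asymptotically equivalent. When $H$ is a point mass, $\lambda$ is the non-centrality parameter in Theorem 15 of Basu et al.~(2022). Thus neither the correction nor the sample split costs any local power.
\end{remark}

\begin{remark}
\normalfont Let $\theta_0$ be a point of $\Theta_0$ nearest to $\theta_n$. Then $d=\theta_n-\theta_0$ lies in the range of $M_0$, so $\|B_0J_0d\|\ge c\|M_0^Td\|\ge c\|d\|$. If $\epsilon=o(\|d\|)$, then $\lambda$ is of exact order $n\|d\|^2$. The test therefore detects every such local alternative whose distance from $\Theta_0$ is of larger order than $\rho$.
\end{remark}

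\section{Sharpness of the dimension condition}

We now show that (\ref{dim}) is a limit for all tests, and in every regular model. The assumption $r=o(n^2)$ below says that $\rho\to0$, so that alternatives at distance $\rho$ are local. Sums of small bumps with varying signs are a familiar source of lower bounds in functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023). For the effect of geometry on tests of convex hypotheses, see Blanchard et al.~(2018).

\begin{theorem}\label{lower}
Let $s<\infty$, $r=o(n^2)$ and $\liminf\kappa>0$. Take any sequence of models for which the parts of (C1)--(C4) not involving $m$ hold on the ball of radius $1/L$ around a point $\theta^*$. Suppose that on this ball $F_\theta\ll F_{\theta^*}$ and
\begin{equation}\label{chi}
\int f_\theta^2/f_{\theta^*}\le1+L\|\theta-\theta^*\|^2 .
\end{equation}
Then there are restrictions $m$ with the following properties, where $\Theta_0^*$ is the set of null points within $1/(2L)$ of $\theta^*$.
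\begin{enumerate}
\item[i)] Conditions (C1)--(C4) hold at every $\theta_0\in\Theta_0^*$, with a larger fixed constant in place of $L$.
\item[ii)] Let $\phi_n$ be any tests with $\limsup_n\sup_{\theta\in\Theta_0^*}E_\theta\phi_n\le\alpha$. Then there are $\theta_0\in\Theta_0^*$ and $\theta_n$, with $\epsilon=0$, such that $\Delta=O(\rho)$ and
\[
\limsup_nE_{\theta_n}\phi_n\le\alpha<\liminf_n\Pr\big(\chi^2_r(\lambda)>\chi^2_{r,\alpha}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau^2=c_1\min(q,n)/n$, with $c_1$ so small that $\sqrt2\,\tau\le1/(2L)$ and $4Lc_1\le\log2$. The assumptions imply that $q\to\infty$, and that $b:=c_2\rho\le\tau^s$ for some fixed $c_2>0$ and all large $n$. By comparison of volumes, the ball of radius $\tau$ in $\R^q$ contains $I\ge2^q$ points $y_j$ at mutual distances greater than $\tau/2$.

Write parameters as $\theta^*+(x,y)$ with $x\in\R^r$ and $y\in\R^q$. Let $e_1$ be the first unit vector of $\R^r$, and put $\theta^{(j)}=\theta^*+(be_1,y_j)$. Let $\mathcal L_j$ be the likelihood ratio of the sample under $\theta^{(j)}$ against $\theta^*$. By (\ref{chi}), $E_{\theta^*}\mathcal L_j^2\le\exp(2Ln\tau^2)\le2^{q/2}$. Averaging over independent random signs shows that there are $\omega_j\in\{-1,1\}$ with
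\[
E_{\theta^*}\Big(\frac1I\sum_j\omega_j\mathcal L_j\Big)^2\le2^{-q/2}.
\]
Every test, including the constant test $1$, then satisfies $|\sum_j\omega_jE_{\theta^{(j)}}\phi_n|\le2^{-q/4}I$. So each sign occurs $(\frac12+o(1))I$ times, and
\begin{equation}\label{sign}
\min_{\omega_j=-1}E_{\theta^{(j)}}\phi_n\le\max_{\omega_j=1}E_{\theta^{(j)}}\phi_n+o(1).
\end{equation}

Fix a smooth function $\varphi$ on $\R$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/25,\infty)$. Define
\[
m(\theta^*+(x,y))=x-be_1\sum_{j:\,\omega_j=1}\varphi(\|y-y_j\|^2/\tau^2).
\]
The bumps have disjoint supports. The derivatives of $y\mapsto\varphi(\|y\|^2)$ have operator norms bounded independently of $q$. So the derivative of order $l\le s$ of the second term is bounded by $Cb\tau^{-l}\le C$. Also $M^TM\ge I_r$. This proves i).

If $\omega_j=1$, then $\theta^{(j)}\in\Theta_0^*$. If $\omega_j=-1$, then $\theta_0=\theta^*+(0,y_j)$ belongs to $\Theta_0^*$, and $\theta_n=\theta^{(j)}$ differs from it by $(be_1,0)$. This vector lies in the range of $M_0$. Hence $\Delta=b$, and $\lambda$ is of exact order $nb^2=c_2^2\sqrt r$. The first inequality in ii) follows from (\ref{sign}). Along subsequences with constant $r$, the second follows from strict monotonicity in $\lambda$. Along subsequences with $r\to\infty$, it follows from the normal limit of $\chi^2_r(\lambda)$.
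\end{proof}

\section{Robustness Analysis}

\subsection{Level and power under admissible contamination}

By Theorem \ref{main}, admissible contamination changes the asymptotic level and power only through the term $\epsilon E_Hu(X,\theta_0)$ in (\ref{lam}). It has no effect when $\epsilon=o(\rho)$. In a fixed model where $u$ and its derivative in $\theta$ are bounded, as is common for $\beta>0$, every $H$ is admissible. In the regression model of Section \ref{ex1}, arbitrary outliers in the response are admissible in every dimension when $\beta>0$.

This does not extend to all contamination. Since
\[
\sup_x\|u(x,\theta)\|^2\ge\operatorname{tr}K(\theta)\ge p/L,
\]
the score cannot be bounded uniformly in the dimension. A further step is needed for arbitrary $H$.

\subsection{Level and power under arbitrary contamination}

Put $\ell=\log n$ and assume
\begin{equation}\label{small}
p\le n\ell^{-10},\qquad\epsilon\le n^{-1/2}\ell^{-3}.
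\end{equation}
We discard scores that are too long or too strongly aligned with other scores. Inner products between observations are used in a similar way for robust tests of a Gaussian mean by Canonne et al.~(2023). The new difficulty here is that the directions in which an outlier affects $h$ depend on the unknown nuisance parameters. We therefore screen twice. The first screen allows these directions to be estimated, and the second acts along them.

After the first $n_0$ observations, set aside $k+1$ blocks of size $n_1=\lceil n/\ell^2\rceil$. Two are reference blocks and $k-1$ are averaging blocks. Now $N$ denotes the number of remaining observations, and again $N/n\to1$. Every observation outside the first $n_0$ is turned into its score $Y=u(X,\tb)$.

Given a $d\times p$ matrix $\Lambda$ and a reference block $(Y'_j)$, the \emph{screen} is the function $w:\R^p\to\{0,1\}$ that equals one exactly when
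\[
\|\Lambda y\|\le\sqrt d\,\ell^2\quad\text{and}\quad|(\Lambda y)^T\Lambda Y'_j|\le\sqrt d\,\ell^4\ \text{ for all $j$ with }\|\Lambda Y_j'\|\le\sqrt d\,\ell^2 .
\]

\begin{definition}
Let $w_1$ be the screen given by $\Lambda=I_p$ and the first reference block. Let $t_l$ be the mean of $w_1(Y)PY$ over the $l$th averaging block. Define the $r\times p$ matrix $\widehat D$ by
\begin{equation}\label{Dhat}
\widehat Dz=Bz-\sum_{j=2}^kj\,g_j(t_1,\ldots,t_{j-1},Pz).
\end{equation}
Let $w_2$ be the screen given by $\Lambda=\widehat D$ and the second reference block. The screened Rao-type statistic $R_n^{**}$ is $r+N\,\UU[h^Th]$, computed from the $N$ vectors $w_1(Y_i)w_2(Y_i)Y_i$.
\end{definition}

The construction does not use the value of $\epsilon$. For non-random $\tb$, let $\Pi_0$ and $\Pi_1$ be the distributions of $u(X,\tb)$ under $F_{\theta_n}$ and under $H$.

\begin{lemma}\label{screen}
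Assume (\ref{small}), and (\ref{exp}) at $\theta=\tb$. Let $\Lambda$ be non-random, with $\|\Lambda\|\le C$ and $d\le p$. For large $n$, with probability at least $1-1/n$ over the reference block, there is a $\{0,1\}$-valued function $w^*\le w$ such that
\[
\Pi_0(w=0)\le n^{-2},\qquad\Pi_1(w\ne w^*)\le n^{-2},
\]
\[
\Big\|\epsilon\int w^*(y)\,\Lambda y(\Lambda y)^T\,\Pi_1(dy)\Big\|\le4\ell^2\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
Under $\Pi_0$, a coordinate of $\Lambda y$ exceeds $\ell^2$ in absolute value with probability at most $2e^{-c\ell^2}$. The same bound holds for the failure of any one inner-product condition. A union bound gives the first assertion, for every reference block.

Let $\pi(y)$ be the probability that one reference score $Y'$ satisfies both $\|\Lambda Y'\|\le\sqrt d\,\ell^2$ and $|(\Lambda y)^T\Lambda Y'|>\sqrt d\,\ell^4$. Set $w^*(y)=w(y)$ if $\pi(y)\le3\ell/n_1$, and $w^*(y)=0$ otherwise. In the latter case $\Pr(w(y)=1)\le(1-\pi(y))^{n_1}\le n^{-3}$. Fubini's theorem and Markov's inequality give the second assertion.

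The measure $\gamma=\epsilon w^*\Pi_1$ has mass at most $\epsilon$ and is bounded above by the distribution of $Y'$. The matrix in the third assertion has the same norm as the integral operator on $L^2(\gamma)$ with kernel $(\Lambda y)^T\Lambda y'$. By Schur's test, this norm is at most
\[
\sup_{y:\,w^*(y)=1}\int|(\Lambda y)^T\Lambda y'|\,\gamma(dy')\le\epsilon\sqrt d\,\ell^4+d\ell^4\,\frac{3\ell}{n_1}\le(\ell+3\ell^2)\sqrt{d/n}.
\]
The last step uses (\ref{small}).
\end{proof}

\begin{theorem}\label{huber}
Assume (C1)--(C4), (\ref{dim}) and (\ref{small}), and let (\ref{exp}) hold for $\theta\in\mathcal B$. Let the data follow (\ref{G}) with $\|\theta_n-\theta_0\|=O(\rho)$ and with $H$ arbitrary. Let $\tb$ satisfy (\ref{rate2}). Then
\[
\sup_x\big|\Pr(R_n^{**}\le x)-\Pr(\chi^2_r(\lambda_0)\le x)\big|\to0,\qquad\lambda_0=n\|B_0J_0(\theta_n-\theta_0)\|^2 .
\]
\end{theorem}

\begin{proof}
As before, we may take $\tb$ non-random, now with $\delta=\|\tb-\theta_0\|=O(\sqrt{q/n_0}+\Delta+\sqrt\epsilon)$. Note that $\epsilon=o(\rho)$, $\Delta=O(\rho)$ and $k=O(\ell)$.

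Generate each observation by drawing $X^\circ$ from $F_{\theta_n}$ and replacing it, independently with probability $\epsilon$, by a draw from $H$. Let $Y^\circ=u(X^\circ,\tb)$ and $a^\circ=EY^\circ$. Define $\nu_0$ and $\psi_i$ by (\ref{lam}) and (\ref{psi}) for the uncontaminated main sample, that is, with $\epsilon=0$ and $G=F_{\theta_n}$. The proof of (\ref{mean}) used only $\delta\to0$. Since $\epsilon^{s/2}\le\epsilon=o(\rho)$ for finite $s$, the proof of Theorem \ref{main} gives
\begin{equation}\label{clean}
\|a^\circ\|\to0,\qquad\|h(a^\circ)-\nu_0\|=o(\rho),\qquad\|\Cov(BY^\circ_1-\psi_1)\|\to0 .
\end{equation}
The bounds in the following steps hold on events whose probability tends to one.

\emph{Step 1: the first screen.} Take $w_1^*$ from Lemma \ref{screen} and put $\Gamma=\epsilon\int w_1^*(y)yy^T\Pi_1(dy)$. Then
\begin{equation}\label{Gam}
\|\Gamma\|\le4\ell^{-3},\qquad\operatorname{tr}\Gamma\le\epsilon p\ell^4 .
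\end{equation}
Condition on the first reference block. Define $Y^\dagger=Y^\circ$ for an observation that was not replaced, and $Y^\dagger=w_1^*(Y)Y$ for one that was. By Lemma \ref{screen} and a union bound, $w_1(Y)Y=Y^\dagger$ throughout the averaging blocks. Thus $t_l=t+\zeta_l+\eta_l$, where $t=Pa^\circ$, and $\zeta_l$ and $\eta_l$ are the block means of $P(Y^\circ-a^\circ)$ and $P(Y^\dagger-Y^\circ)$.

The difference $Y^\dagger-Y^\circ$ vanishes outside an event of probability $\epsilon$. Its second moment matrix has norm at most $C\ell^{-3}$ and trace at most $C\epsilon p\ell^4$. So
\[
E\|\eta_l\|^2\le C\epsilon\ell^{-3}+C\epsilon p\ell^4/n_1\le C\epsilon\ell^{-3},\qquad E\|\zeta_l\|^2\le Cp/n_1\le C\ell^{-8}.
\]
By Markov's inequality, $\max_l\|\eta_l\|\le\sqrt\epsilon$ and $\max_l\|\zeta_l\|\le1/\ell$. Let $D^\circ$ be the matrix (\ref{Dhat}) with $t+\zeta_l$ in place of $t_l$. Since $\|g_j\|\le C^j$,
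\begin{equation}\label{DD}
\|\widehat D\|\le C,\qquad\|\widehat D-D^\circ\|\le C\sqrt\epsilon .
\end{equation}

\emph{Step 2: accuracy of $\widehat D$ along all possible shifts.} Let $D_0=Dh(a^\circ)$, which is (\ref{Dhat}) with every $t_l$ equal to $t$. Let $\mathcal Z$ be the set of vectors $\epsilon\int w(y)y\,\Pi_1(dy)$ with $0\le w\le w_1^*$. We claim that
\begin{equation}\label{unif}
\sup_{z\in\mathcal Z}\|(\widehat D-D_0)z\|=o(\rho).
\end{equation}
The supremum is needed because the second screen depends on $\widehat D$.

Order the eigenvectors of $\Gamma$ by decreasing eigenvalue. Let $V_0$ be the span of the first $r$. For $i\ge1$, let $V_i$ be the span of those with index in $(2^{i-1}r,2^ir]$. There are $O(\ell)$ non-zero spaces. By the Cauchy--Schwarz inequality, $(v^Tz)^2\le\epsilon\,v^T\Gamma v$ for $z\in\mathcal Z$. Hence, by (\ref{Gam}), $z$ and its components $z_i\in V_i$ satisfy
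\begin{equation}\label{zi}
\|z\|^2\le4\epsilon\ell^{-3},\qquad\|z_i\|^2\le\frac{2\epsilon^2p\ell^4}{2^ir}\quad(i\ge1).
\end{equation}
By telescoping, $D_0-D^\circ=\sum_{l=1}^{k-1}\Xi_l$, where
\[
\Xi_lz=\sum_{j=l+1}^kj\,g_j(t+\zeta_1,\ldots,t+\zeta_{l-1},\zeta_l,t,\ldots,t,Pz).
\]
Condition on $\zeta_1,\ldots,\zeta_{l-1}$, of norm at most $1/\ell$. For unit vectors $v$ and $v'$, the variable $v^T\Xi_lv'$ is a linear function of $\zeta_l$ of norm at most $C$. By (\ref{exp}) and Bernstein's inequality, its absolute value exceeds $C\sqrt{x/n_1}$ with probability at most $2e^{-x}$, for $x\le n_1$.

The unit spheres of $\R^r$ and $V_i$ have $1/4$-nets with at most $9^r$ and $9^{2^ir}$ points. Take $x=C(2^ir+\ell)$, which is $o(n_1)$. A union bound over the nets and over the $O(\ell^2)$ pairs $(l,i)$ gives
\[
\|\Xi_l|_{V_i}\|\le C\sqrt{2^ir\ell/n_1}\qquad\text{for all $l$ and $i$}.
\]
Combining this with (\ref{zi}) and summing over $l$ and $i$, we obtain
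\[
\sup_{z\in\mathcal Z}\|(D^\circ-D_0)z\|\le C\ell\sqrt{\epsilon r/n}+C\ell^2\epsilon\sqrt{p\ell^5/n_1}\le C\rho\ell^{-3}+C\epsilon\ell^{1/2}=o(\rho).
\]
Here we used $\epsilon\sqrt r\le\ell^{-8}$ and $\epsilon\le\rho\ell^{-3}$. By (\ref{DD}) and (\ref{zi}), $\|(\widehat D-D^\circ)z\|\le C\epsilon$ on $\mathcal Z$. This proves (\ref{unif}).

\emph{Step 3: the second screen.} Conditionally on $\widehat D$, take $w_2^*$ from Lemma \ref{screen} with $d=r$. Put
\[
z^*=\epsilon\int w_1^*(y)w_2^*(y)\,y\,\Pi_1(dy)\in\mathcal Z .
\]
That lemma and the Cauchy--Schwarz inequality give $\|\widehat Dz^*\|^2\le4\epsilon\ell^2\sqrt{r/n}\le4\rho^2/\ell$. With (\ref{unif}), it follows that $\|D_0z^*\|=o(\rho)$.

\emph{Step 4: the main sample.} Condition on all the blocks that were set aside. Define $Y^*_i=Y_i^\circ$ if the $i$th observation was not replaced, and $Y_i^*=w_1^*(Y_i)w_2^*(Y_i)Y_i$ otherwise. By Lemma \ref{screen}, with probability $1-O(1/n)$ these are exactly the vectors from which $R_n^{**}$ is computed.

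The pairs $(Y_i^*,\psi_i)$ are i.i.d., and $\|\Cov(Y_1^*-Y_1^\circ)\|\le2\|\Gamma\|+C\epsilon\to0$. The mean of $Y_i^*$ is $a=(1-\epsilon)a^\circ+z^*$, so $\|a-a^\circ\|^2\le C\epsilon$. By Lemma \ref{bias} and (\ref{clean}),
\[
h(a)=h(a^\circ)+D_0z^*+O(\epsilon)=\nu_0+o(\rho).
\]
Lemma \ref{core} now gives $R_n^{**}=r+S(\psi)+o_P(\sqrt r)$. The $\psi_i$ satisfy the assumptions of Lemma \ref{quad}b), as shown in the proof of Theorem \ref{main}, and the result follows.
\end{proof}

\begin{remark}
\normalfont Since $H$ may be any sequence, the conclusion is uniform in $H$ whenever (\ref{rate2}) is, as in Proposition \ref{pilot}b). For bounded $r$, the permitted proportion is optimal up to the factor $\log^3n$. Indeed, by (C3), $\|F_{\theta_n}-F_{\theta_0}\|_{TV}=O(n^{-1/2})$. For $\epsilon=An^{-1/2}$ with $A$ large, the two contamination neighbourhoods therefore intersect, and no test separates them (Huber, 1965).
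\end{remark}

\section{Examples}

\subsection{Example 1 (Nonlinear hypotheses in normal regression)}\label{ex1}

Let $X=(Z,y)$, where $y$ given $Z$ is $\mathcal N(b^TZ,\sigma^2)$. The design vector $Z\in\R^{p-1}$ has a known distribution $\Pi$, with $EZZ^T=I$ and $E\exp\{c(v^TZ)^2\}\le2$ for unit $v$. Densities are taken with respect to the product of $\Pi$ and Lebesgue measure. Let $\theta=(b,\sigma)$ range over $\|b\|<R$ and $\sigma_1<\sigma<\sigma_2$, for fixed positive $R,\sigma_1,\sigma_2$. Let $\theta_0$ stay away from the boundary. We verify the conditions on the model for $\beta>0$ and $s=\infty$.

With $e=(y-b^TZ)/\sigma$,
\[
u(X,\theta)=\frac{1}{(2\pi)^{\beta/2}\sigma^{1+\beta}}
\begin{pmatrix}Z\,e\exp(-\beta e^2/2)\\ (e^2-1)\exp(-\beta e^2/2)+\beta(1+\beta)^{-3/2}\end{pmatrix}.
\]
The matrices $J$ and $K$ are diagonal, with positive entries depending only on $\beta$ and $\sigma$. The Fisher information is bounded, which gives (C3). For a unit vector $v=(v_1,v_2)$ we have, uniformly in $y$,
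\[
|v^Tu(X,\theta)|\le C(1+|v_1^TZ|),
\]
\[
|v^T\{u(X,\theta)-u(X,\theta')\}|\le C(1+|v_1^TZ|)\{|(b-b')^TZ|+|\sigma-\sigma'|\}.
\]
So every distribution with $Z$-marginal $\Pi$ is admissible and satisfies (\ref{exp}).

For complex $\theta$ within a small fixed distance of $\Theta$, completing the square gives
\[
\int|f_\theta(Z,y)|\,dy\le C\exp\{C(\operatorname{Im}b^TZ)^2\}.
\]
Hence $\mu_{\theta'}$ is holomorphic and bounded by $C$ there, for every $\theta'\in\Theta$. Cauchy's inequality and polarization give (C4), as well as the Lipschitz condition in Proposition \ref{pilot}. Condition (\ref{chi}) holds near $\theta^*$, because with $\upsilon=(\sigma/\sigma^*)^2$,
\[
\int f_\theta^2/f_{\theta^*}=\{1-(1-\upsilon)^2\}^{-1/2}\,E\exp\frac{\{(b-b^*)^TZ\}^2}{\sigma^{*2}(2-\upsilon)} .
\]

The divergence between $\mathcal N(0,\sigma_0^2)$ and $\mathcal N(a,\sigma^2)$ has a positive definite Hessian at its only zero, and a positive limit as $|a|\to\infty$. It is therefore at least $c\{\min(a^2,1)+(\sigma-\sigma_0)^2\}$. Put $a=(b-b_0)^TZ$ and apply the Paley--Zygmund inequality. This gives $d_\beta(f_{\theta_0},f_\theta)\ge c\|\theta-\theta_0\|^2$.

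Consider first the signal-to-noise hypothesis $\|b\|^2=\sigma^2$. Here $r=1$ and $q=p-1$. The function $m$ is quadratic with $\|M\|\ge2\sigma_1$, and the covering condition holds because $p\le2q$. With the RMDPDE as preliminary estimator, Theorem \ref{main} applies whenever $p=o(n)$.

Next let $b$ be an $a_1\times a_2$ matrix, and test whether its rank is at most one. Suppose that the non-zero singular value of $b_0$ is bounded away from zero. In the singular bases of $b_0$, a local equation is $m=b_{22}-b_{21}b_{11}^{-1}b_{12}$, with $b_{11}$ a scalar. This map is holomorphic and bounded on a fixed complex ball, and $M^TM\ge I_r$. We have $r=(a_1-1)(a_2-1)$ and $q=a_1+a_2$. The matrices of rank at most two and unit Frobenius norm have an $\eta$-net with $(9/\eta)^{2(a_1+a_2+1)}$ points (Cand\`es and Plan, 2011, Lemma 3.1), and the covering condition follows. So Theorem \ref{main} applies whenever $a_1+a_2=o(n)$. For square matrices the number of parameters may be of any order $o(n^2)$.

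For both hypotheses the densities are bounded. If $p\le n/\log^{10}n$, Proposition \ref{pilot}b) and Theorem \ref{huber} also allow arbitrary outliers in $Z$ and $y$ jointly.

\subsection{Example 2 (A normal mean on a sphere)}\label{ex2}

Let $X\sim\mathcal N(\theta,I_p)$ and $\beta=0$, so that $u(x,\theta)=x-\theta$. Write $\theta=(\theta',\theta'')\in\R^{r-1}\times\R^{q+1}$ and test $\theta'=0$, $\|\theta''\|^2=1$. Conditions (C1)--(C4) hold with $s=\infty$. Under $H_0$ the restricted estimator, which normalizes the sample mean of the second block, satisfies (\ref{rate1}). The corrected test thus has asymptotic level $\alpha$ whenever $q=o(n)$.

The uncorrected statistic is $\widetilde R_n=n\|\bar X'\|^2+n(\|\bar X''\|-1)^2$. Under $H_0$ the first term is $\chi^2_{r-1}$, and $\|\bar X''\|^2=(1+Z/\sqrt n)^2+\chi^2_q/n$ with $Z$ standard normal. For $q=o(n)$,
\[
\sqrt n\,(\|\bar X''\|-1)=\frac{q}{2\sqrt n}\{1+o_P(1)\}+O_P(1).
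\]
So the level of the uncorrected test tends to one when $q^2/(n\sqrt r)\to\infty$.

Finally let $r=1$ and $q/n\to c>0$. Put uniform priors on the spheres of radii $1$ and $1+d/\sqrt n$, with $d>0$. The likelihood ratio of the two mixtures is an increasing function of $n\|\bar X\|^2\sim\chi^2_{q+1}(n\|\theta\|^2)$. This variable is asymptotically normal with variance $(2c+4)n$, and its two means differ by $2d\sqrt n+d^2$. By the Neyman--Pearson lemma, a test of asymptotic size $\alpha$ has limiting average power at most
\[
\Pr\big(Z>z_\alpha-d/\sqrt{1+c/2}\,\big).
\]
For large $d$ this is smaller than $\Pr(Z>z_{\alpha/2}-d)\le\Pr(\chi_1^2(d^2)>\chi^2_{1,\alpha})$. Hence no test has the level and power given by Theorem \ref{main} in this case.

\section{Concluding Remarks}

After a higher-order correction, the chi-square theory of the Rao-type tests holds for any number of restrictions, and for as many nuisance parameters as the smoothness of the problem allows. With screening, robustness against a proportion of outliers of nearly the order $n^{-1/2}$ persists up to nearly linear dimension.

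The results are asymptotic, and we have not studied small samples. Like the original statistic, the new ones use a fully specified model; in regression this includes the distribution of the design. They involve $U$-statistics of order $2k$, whose direct evaluation is expensive for large $k$. We have not optimized the logarithmic factors in Theorem \ref{huber}, and arbitrary contamination with more parameters than observations remains open.

\end{document}
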